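# Minimax Rates for Whole-Day Idiosyncratic Volatility in Factor Overnight GARCH-Itô Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much intraday data can contribute to estimating the whole-day idiosyncratic volatility matrix in the factor overnight GARCH-Itô model. The factors are latent and pervasive, the microstructure noise is Gaussian, and the idiosyncratic volatility is sparse, well conditioned and constant within each session. We index the model by a bound $K\in[1,\infty]$ on the size of each overnight covariance relative to its intraday counterpart. Under growth conditions on the dimension, sparsity and sample sizes, we find the minimax rate in the spectral norm, up to constants, for every $K$. The high-frequency rate previously stated for this model is unattainable once sampling is frequent enough. When $K=\infty$ and the sessions are equally sparse, intraday data do not improve on the low-frequency rate. When $K$ is bounded, they can improve it polynomially by locating the overnight covariances. A rank-guided thresholding estimator attains the rate without knowing $K$ or the sparsity.

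**Keywords:** factor model, high dimensionality, minimax lower bound, overnight risk, soft thresholding

**JEL classification:** C13, C14, C55, C58

## 1 Introduction

Large volatility matrices are a basic input to portfolio allocation and risk management, and high-frequency prices have changed how accurately they can be estimated. With $m$ noisy prices in a session, pre-averaging (Jacod et al., 2009) and spectral methods (Reiß, 2011) recover integrated volatility at the optimal rate $m^{-1/4}$ (Gloter and Jacod, 2001). With $p$ assets, one usually removes a few factors and thresholds the remainder (Bickel and Levina, 2008; Fan et al., 2013). If its rows have $\ell_\delta$ sparsity $\pi(p)$, the minimax rate in the spectral norm from $n$ independent returns is $\pi(p)(\log p/n)^{(1-\delta)/2}$ (Cai and Zhou, 2012). For one session of noisy prices, $\sqrt m$ takes the place of $n$ (Tao et al., 2013).

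Markets, however, are closed for most of the day. Extending the single-asset model of Kim et al. (2021), Kim, Oh, Song and Wang (2022), henceforth KOSW, proposed the factor overnight GARCH-Itô (FOGI) model. Their Theorem 4.1 bounds the error for the whole-day idiosyncratic matrix by $b_{m,n}$ in the max norm and by $\pi(p)b_{m,n}^{1-\delta}$ in the spectral norm, where $n$ is the number of days and

$$b_{m,n}=\pi(p)/p+\sqrt{\log(p\vee m)/(n\sqrt m+m)}.$$

The theorem assumes that the input matrix concentrates at this high-frequency rate. Since each night supplies only one return, that assumption fails for large $m$. Intraday data may still help in another way, by indicating which pairs of assets move together overnight. Known locations are exploited by tapering (Cai et al., 2010), masking (Levina and Vershynin, 2012; Chen et al., 2012) and localization (Sun et al., 2026). Here the locations must be learned from a noisy second sample, and many of them may be inactive at night.

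In this paper, we find the exact order of that gain. Let $\pi_H\ge\pi_L$ be the sparsity levels of the open-to-close and close-to-open matrices. Suppose that each overnight covariance is at most $K$ times its intraday counterpart in absolute value, where $K=\infty$ imposes no restriction. For pervasive factors, session-wise constant idiosyncratic volatility and Gaussian noise, and under the growth conditions of Assumption 3.1, the minimax rate is

$$\psi=\pi_H\Big(\frac{\log p}{n\sqrt m}\Big)^{\frac{1-\delta}{2}}+\pi_L\Big(\frac{\mathcal L_1+\mathcal L_2}{n}\Big)^{\frac{1-\delta}{2}}+\sqrt{\frac{\log p}{n}},\tag{1.1}$$

where

$$\mathcal L_1=\frac{\log p}{1+\sqrt m/K^2},\qquad \mathcal L_2=\log\{1+(\Lambda\wedge p)\},\qquad \Lambda=\Big(\frac{\pi_HK^{\delta}}{\pi_L^2\,n^{\delta/2}}\Big)^{\frac{2}{2-\delta}},$$

and $\Lambda=\infty$ if $K=\infty$. The first term is the high-frequency rate, and the other two come from the night. The quantity $\mathcal L_1$ accounts for pairs that the intraday data fail to detect, while $\mathcal L_2$ remains even if the intraday matrix is known.

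To attain (1.1), we threshold each overnight covariance at a level set by the rank of the corresponding intraday covariance. Low thresholds let many noise entries through, and entrywise bounds cannot capture the cancellation among them. We therefore prove that the fluctuation of a soft-thresholded Gaussian sample covariance matrix is governed by the square root of the number of surviving entries per row. The closest result we know is that of Deshpande and Montanari (2016) for spiked covariance matrices. Ours allows arbitrary covariance matrices and arbitrary deterministic thresholds.

Section 2 describes the model. Section 3 constructs the estimator and gives upper bounds. Section 4 gives lower bounds for estimation and prediction, and Section 5 concludes. All proofs are in the Appendix.

## 2 Factor overnight GARCH-Itô models

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and max norms, $|\cdot|$ for the Euclidean norm, and $\circ$ for the entrywise product. The $i$th row of a matrix $M$ is $M_i$. Constants $c,C>0$ depend only on the fixed quantities $\kappa,r,\tau,\alpha$ and the tuning constants introduced below. Limits are taken as $p\to\infty$, and all other quantities may vary with $p$.

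As in KOSW, the log prices follow

$$dX(t)=U\mu_t\,dt+U\,df(t)+du(t),\qquad df(t)=\sigma_t^\top dB_t,\qquad du(t)=\vartheta_t^\top dW_t,$$

where $U$ is a $p\times r$ loading matrix and $B,W$ are standard Brownian motions. On day $k$, the market is open during $(k-1,k-1+\tau]$ and closed during $(k-1+\tau,k]$, with $\tau\in(0,1)$. Put $\Sigma_t=\sigma_t^\top\sigma_t$ and fix $\kappa\ge2$.

**Assumption 2.1.**

(a) The rank $r$ is fixed and known, $U^\top U=pI_r$, and $\|U\|_{\max}\le\kappa$.

(b) The drift is deterministic with $|\mu_t|\le\kappa$. The pair $(f,\Sigma)$ is independent of $u$, and $\Sigma_t\succeq\kappa^{-1}I_r$ and $E\|\Sigma_t\|_2^2\le\kappa$ for all $t$.

(c) The matrix $\vartheta_t^\top\vartheta_t$ equals $\Gamma^H/\tau$ when the market is open and $\Gamma^L/(1-\tau)$ when it is closed. Both $\Gamma^H$ and $\Gamma^L$ are deterministic, with eigenvalues in $[\kappa^{-1},\kappa]$.

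The target is the whole-day idiosyncratic volatility matrix $\Gamma^s=\Gamma^H+\Gamma^L$.

**Remark 2.1.** In the FOGI model, after a fraction $s$ of a session that starts from $\Sigma_0$,

$$\Sigma_t=(1-s)\Sigma_0+s^2\gamma(\omega_1+\Sigma_0)\gamma^\top-s\,\omega_2+\text{positive semidefinite innovation terms},$$

with session-specific parameters. Suppose that $\Sigma_0\succeq aI$ initially, and that $\gamma\omega_1\gamma^\top\succeq2aI$ and $\omega_2\preceq aI/2$ in both sessions. Then $\Sigma_t\succeq aI/2$ throughout, and every session ends above $aI$. The moment bound holds if $\|\gamma\|_2<1$ and the innovation coefficients are small enough. We use the factor dynamics only through Assumption 2.1(b).

**Definition 2.1.** Let $\delta\in[0,1)$, $2\le\pi_L\le\pi_H$ and $K\in[1,\infty]$. The class $\mathcal G=\mathcal G(\delta,\pi_H,\pi_L,K)$ consists of the pairs $(\Gamma^H,\Gamma^L)$ in Assumption 2.1(c) such that

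$$\max_i\sum_{j\ne i}|\Gamma^H_{ij}|^\delta\le\pi_H,\qquad \max_i\sum_{j\ne i}|\Gamma^L_{ij}|^\delta\le\pi_L,\qquad K^{-1}|\Gamma^L_{ij}|\le|\Gamma^H_{ij}|\quad(i\ne j).$$

Here $0^0=0$ and $1/\infty=0$.

**Remark 2.2.** Every pair in $\mathcal G$ meets the sparsity and constancy conditions of KOSW with $\pi(p)=\pi_H$. Our lower bounds therefore apply to their model. A bounded $K$ arises, for example, when the two sessions share a correlation matrix but each asset has its own ratio of overnight to intraday variance. The class also lets covariances vanish or change sign at night.

## 3 Estimation procedure

### 3.1 A model set-up

We observe $n$ days, and opening and closing prices are observed exactly. For $m\ge9$ and $t_{k,l}=k-1+\tau l/m$, we also observe

$$Y_i(t_{k,l})=X_i(t_{k,l})+\epsilon_i(t_{k,l}),\qquad l=1,\dots,m-1.\tag{3.1}$$

The noises are independent $N(0,\eta_i)$ variables with unknown $\eta_i\in[\kappa^{-1},\kappa]$. They are independent of the price and volatility processes.

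**Assumption 3.1.**

(a) $\pi_H(\log p/n)^{(1-\delta)/2}\le1/\log p$.

(b) $\pi_H/p\le\min\big\{\log p/n,\ \sqrt{\log p/(n\sqrt m)}\big\}$.

(c) $\pi_H^2(n\sqrt m)^\delta\le p^\alpha$ for a fixed $\alpha\in(0,1)$.

**Remark 3.1.** Part (a) is the sparsity condition of Cai and Zhou (2012), and it implies $n\ge\log^3p$. Part (b) asks for enough assets to remove the factors and is used only in the upper bound. Part (c) is used only in the lower bounds.

### 3.2 Factor removal and input matrices

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\widehat V$ contain the top $r$ left singular vectors of the $p\times n_1$ matrix of the first $n_1$ close-to-open returns. Define $\widehat U$ by clipping the entries of $\sqrt p\,\widehat V$ at $\pm\kappa\sqrt r$. All later steps use the last $n_2$ days.

For a $p\times N$ matrix $Z$, let $P$ be the orthogonal projection onto the row space of $\widehat U^\top Z$, and put

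$$\mathcal S(Z)=N^{-1}Z(I_N-P)Z^\top.$$

This regresses each asset on $r$ diversified portfolios, as in Pesaran (2006) and Fan and Liao (2022). The overnight input is $\widetilde\Gamma^L=\mathcal S(Z^L)$, where $Z^L$ contains the last $n_2$ close-to-open returns.

For the intraday input we use sine weights, following Reiß (2011). Let $w=\lceil\sqrt m\rceil$. For $j=1,2$, let $Z^{(j)}$ have the columns

$$\sqrt{2m/w}\,\sum_{s=1}^{w-1}\sin(\pi js/w)\{Y(t_{k,hw+s+1})-Y(t_{k,hw+s})\},$$

where $n_1<k\le n$ and $0\le h<\lfloor(m-1)/w\rfloor$. With $\varrho=4\cos^2\{\pi/(2w)\}\in[3,4]$, set

$$\widetilde\Gamma^H=\{\varrho\,\mathcal S(Z^{(1)})-\mathcal S(Z^{(2)})\}/(\varrho-1).$$

For a symmetric array $\lambda=(\lambda_{ij})$ of nonnegative thresholds, write $T_\lambda(S)_{ij}=\operatorname{sign}(S_{ij})(|S_{ij}|-\lambda_{ij})_+$. The intraday estimator is $\widehat\Gamma^H=T_b(\widetilde\Gamma^H)$, with the constant threshold $b=C_H\sqrt{\log p/(n\sqrt m)}$.

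### 3.3 Rank-guided thresholding

Let $\mathrm{rk}_i(j)$ be the rank of $|\widetilde\Gamma^H_{ij}|$ among the off-diagonal entries of row $i$. The largest entry has rank one, and ties are broken by index. Put $R_{ij}=\mathrm{rk}_i(j)\vee\mathrm{rk}_j(i)$ and $R_{ii}=0$. For $D\ge1$, define

$$\lambda_{ij}(D)=\begin{cases}0,&R_{ij}\le D,\\ 32\kappa\sqrt{\log(eR_{ij}/D)/n_2},&R_{ij}>D,\end{cases}\qquad \widehat\Gamma^L_D=T_{\lambda(D)}(\widetilde\Gamma^L).$$

The strongest intraday pairs are thus left unshrunk, and weaker pairs need progressively more overnight evidence. Thresholds guided by side information have been used for sparse means by Banerjee et al. (2020).

We select $D$ in the manner of Goldenshluger and Lepski (2011). Let $\mathcal D$ be the set of powers of two in $[1,n/\log^2p]$, and let $v(D)=\sqrt{(D+\log p)/n}$. Let $\widehat D$ minimize over $\mathcal D$ the criterion

$$\mathrm{Cr}(D)=\max_{D'\in\mathcal D,\ D'\ge D}\big\{\|\widehat\Gamma^L_D-\widehat\Gamma^L_{D'}\|_2-C_Lv(D')\big\}_++C_Lv(D).$$

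The final estimator is $\widehat\Gamma^s=\widehat\Gamma^H+\widehat\Gamma^L_{\widehat D}$. It runs in polynomial time and does not use $\delta$, $\pi_H$, $\pi_L$ or $K$. Its analysis rests on the following inequality.

**Theorem 3.1.** *Let $p\ge3$ and $S=\Xi\Xi^\top/N$, where the $N$ columns of $\Xi$ are independent $N(0,\Gamma)$ vectors and $\Gamma$ is positive definite. For a deterministic symmetric array $\lambda$ of nonnegative thresholds, put*

$$\Delta=\max_i\#\{j:|S_{ij}|\ge\lambda_{ij}\},\qquad d=(E\Delta^q)^{1/q}+\log p,\qquad q=2\log p.$$

*There is an absolute constant $C$ such that, with probability at least $1-p^{-2}$,*

$$\|T_\lambda(S)-\Gamma\|_2\le\max_i\sum_j\big(|\Gamma_{ij}|\wedge\lambda_{ij}\big)+C\|\Gamma\|_2\Big(\sqrt{\frac dN}+\frac{d\sqrt{\log p}}{N}\Big).$$

The next theorem gives the upper bound.

**Theorem 3.2.** *Suppose that Assumption 2.1, model (3.1) and Assumption 3.1(a)–(b) hold. Let $C_H$ and $C_L$ be sufficiently large constants, depending only on $\kappa,r,\tau$. Put $B(D)=\max_i\sum_j\{|\Gamma^L_{ij}|\wedge\lambda_{ij}(D)\}$. Then*

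$$\|\widehat\Gamma^L_{\widehat D}-\Gamma^L\|_2\le C\inf_{D\ge1}\{B(D)+v(D)\},\tag{3.2}$$

$$\|\widehat\Gamma^s-\Gamma^s\|_2\le C\psi,\tag{3.3}$$

*with probability tending to one, uniformly over $\mathcal G$ and over the admissible loadings, drifts, factor processes and noise variances.*

**Remark 3.2.** Inequality (3.2) requires no relation between the sessions. Each entry contributes at most $C\sqrt{\log p/n}$ to $B(D)$. Hence (3.3) still holds if a bounded number of entries in each row violate the bound $K$.

## 4 Lower bounds

### 4.1 Idiosyncratic volatility matrices

**Theorem 4.1.** *Fix any loadings, drift and factor process satisfying Assumption 2.1, and take $\eta_i=1$ in (3.1). Under Assumption 3.1(a) and (c), for all large $p$,*

$$\inf_{\check\Gamma}\sup_{\mathcal G}\Pr\big(\|\check\Gamma-\Gamma^s\|_2\ge c\psi\big)\ge1/8.\tag{4.1}$$

*Assuming only $n\ge\log p$ in place of Assumption 3.1, we have, for every $m$ and $K$,*

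$$\inf_{\check\Gamma}\sup_{\mathcal G}\Pr\Big(\|\check\Gamma-\Gamma^s\|_{\max}\ge\tfrac14\sqrt{\log p/n}\Big)\ge1/4.\tag{4.2}$$

*Both bounds hold even if the estimator is given the loadings, the drift and the entire factor process.*

By Theorems 3.2 and 4.1, $\psi$ is the minimax rate under Assumption 3.1.

**Remark 4.1.** Three special cases show what intraday data contribute.

(i) If $\pi_H=\pi_L$ and $K\ge m^{1/4}$, then $\psi\asymp\pi_H(\log p/n)^{(1-\delta)/2}$. This is the rate for $n$ daily returns. It covers $K=\infty$, where the sessions are unrelated.

(ii) If $\pi_H=\pi_L$ and $K$ is bounded, then

$$\psi\asymp\pi_H\Big(\frac{\log p}{n\sqrt m}\Big)^{\frac{1-\delta}2}+\pi_H^{\frac1{2-\delta}}\,n^{-\frac{1-\delta}{2-\delta}}+\sqrt{\frac{\log p}n}.$$

For $\delta>0$, the middle exponent is that of Cai et al. (2010) for entries decaying like $|i-j|^{-1/\delta}$, although no ordering of the assets is given here. There is no further gain once $\sqrt m\ge(\pi_H^2n^\delta)^{1/(2-\delta)}\log p$. For example, take $\delta=1/2$, $\pi_H=2$, $p=n$ and $m\asymp n^{2/3}$. Up to logarithms, the rate improves from $n^{-1/4}$ in case (i) to $n^{-1/3}$.

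(iii) If $\delta=0$ and $K$ is bounded, then

$$\psi\asymp\pi_H\sqrt{\frac{\log p}{n\sqrt m}}+\sqrt{\frac{\pi_L^2\log(1+\pi_H/\pi_L^2)+\log p}{n}}.$$

The overnight search is reduced from $p$ candidates per asset to $\pi_H$. The same form of logarithm appears for linear functionals of sparse vectors (Collier et al., 2017).

**Remark 4.2.** Theorem 4.1 of KOSW is conditional on their concentration condition, Assumption 4.1(c). In the present model, that condition fails at every parameter value if $n\to\infty$ and $\sqrt m/\log p\to\infty$. To see this, condition on everything except the overnight increments of $u$. The error in the $(1,1)$ entry of their input matrix is then a constant plus $\Gamma^L_{11}/n$ times a noncentral $\chi^2_{n-1}$ variable. Its density is at most $C\sqrt n$, so it cannot concentrate on a scale $o(n^{-1/2})$. By (4.2), no other input matrix can restore their max-norm bound uniformly when $b_{m,n}=o(\sqrt{\log p/n})$.

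### 4.2 Large volatility matrix prediction

The forecasting target of KOSW is

$$\Gamma^*=UH_{n+1}U^\top+\Gamma^s,$$

where $H_{n+1}$ is the conditional expectation of $\int_n^{n+1}\Sigma_t\,dt$ given the factor history. Since Theorem 4.1 allows the factor process to be known, (4.1) and (4.2) also hold for predictors of $\Gamma^*$.

In the other direction, consider factor-neutral portfolios $y\ne0$, meaning $U^\top y=0$. On the event in (3.3), $y^\top\widehat\Gamma^sy$ predicts the whole-day variance $y^\top\Gamma^*y$ with relative error at most $C\psi$, simultaneously for all such $y$.

KOSW measure prediction error by $\|M\|_{\Gamma^*}=p^{-1/2}\|\Gamma^{*-1/2}M\Gamma^{*-1/2}\|_F$. The night limits accuracy in this norm as well.

**Theorem 4.2.** *Under the conditions for (4.1), for every $K\in[1,\infty]$ and all large $p$,*

$$\inf_{\check\Gamma}\sup_{\mathcal G}\Pr\Big(\|\check\Gamma-\Gamma^*\|_{\Gamma^*}\ge c\,\pi_L^{1/2}\,n^{-1/2+\delta/4}\Big)\ge1/8.$$

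**Remark 4.3.** Take $p=n$, $m=n^2$, $\pi_H=\pi_L=2$, a fixed $\delta\in(0,1/2)$ and known loadings. The prediction bound in Theorem 4.1 of KOSW is then of order $n^{-1/2}$. No predictor can uniformly improve on $n^{-1/2+\delta/4}$.

## 5 Conclusion

With session-wise constant idiosyncratic volatility and the conditions of Sections 2 and 3, the minimax rate for the whole-day idiosyncratic matrix is (1.1). Intraday prices can reduce the cost of locating overnight covariances, but the cost of measuring them from $n$ nights remains. Rank-guided thresholding attains the rate without knowing how closely the sessions are related.

The lower bounds carry over to any larger model. We have not extended the upper bound to time-varying intraday idiosyncratic volatility, asynchronous trading or non-Gaussian noise. We also do not claim that Theorem 4.2 is sharp, and the tuning constants have not been calibrated numerically.

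## Appendix A: Proofs

We use the following standard facts, with $q=2\log p$.

**(F1)** For any random variables, $\Pr(|\xi|>e\|\xi\|_{L^q})\le p^{-2}$ and $\|\max_{i\le p}|\xi_i|\|_{L^q}\le\sqrt e\max_i\|\xi_i\|_{L^q}$.

**(F2)** Let $\xi$ be centered Gaussian with covariance $\preceq\sigma^2I$, and let $h\ge0$ be 1-Lipschitz. Then $\|h(\xi)\|_{L^s}\le Eh(\xi)+C\sigma\sqrt s$ for $s\ge1$. If a $k\times N$ matrix has i.i.d. centered Gaussian columns with covariance $\preceq I$, its spectral norm exceeds $\sqrt k+\sqrt N+y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If $\xi,\xi'$ are centered Gaussian and $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$, then $E\phi(\xi)\le E\phi(\xi')$ for convex $\phi$. This is Jensen's inequality after adding an independent Gaussian vector to $\xi$.

**(F4)** Let $M$ be a $p\times p$ zero-one matrix with at most $\Delta$ ones in each row and column, and let $G$ have independent $N(0,1)$ entries. Then $E\|M\circ G\|_2\le C\sqrt{\Delta+\log p}$ (Bandeira and van Handel, 2016, Theorem 3.1). By (F2), the same bound holds in $L^q$.

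**(F5)** Let $(x_l,y_l)$, $l\le N$, be i.i.d. centered Gaussian pairs with standard deviations $\sigma_x,\sigma_y$, and let $N\ge\log p$. By Bernstein's inequality, $|\sum_l(x_ly_l-Ex_ly_l)|\le C\sigma_x\sigma_y\sqrt{N\log p}$ with probability at least $1-2p^{-3}$.

**(F6)** The spectral norm of a symmetric matrix is at most its largest absolute row sum. Also, $\sum_j(|x_j|\wedge t)\le t^{1-\delta}\sum_j|x_j|^\delta$.

### A.1 Proof of Theorem 3.1

By scaling, assume $\|\Gamma\|_2=1$.

*Bias.* Regressing row $j$ of $\Xi$ on row $i$ gives

$$S_{ij}=\Gamma_{ij}z_i+\xi_{ij},\qquad z_i=S_{ii}/\Gamma_{ii}\sim\chi^2_N/N.\tag{A.1}$$

Given $\Xi_i$, the vector $(\xi_{ij})_j$ is centered Gaussian with covariance $\preceq S_{ii}\Gamma/N$.

Write $T_\lambda(S)_{ij}=S_{ij}-g(S_{ij})$, where $g$ clips at $\pm\lambda_{ij}$. The function $g$ is odd and 1-Lipschitz. Thus $Eg(\xi_{ij})=0$ and $|Eg(S_{ij})|\le|\Gamma_{ij}|Ez_i=|\Gamma_{ij}|$. Since also $|g|\le\lambda_{ij}$, (F6) gives

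$$\|ET_\lambda(S)-\Gamma\|_2\le\max_i\sum_j(|\Gamma_{ij}|\wedge\lambda_{ij}).$$

*Fluctuation.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $\Phi(\Xi)=T_\lambda(\Xi\Xi^\top/N)$ and $M_{ij}=\mathbf 1\{|S_{ij}|\ge\lambda_{ij}\}$. The map $\Phi$ is locally Lipschitz. Outside a null set, its derivative in a direction $\Xi'$ is

$$N^{-1}M\circ(\Xi'\Xi^\top+\Xi\Xi'^\top).$$

Let $\Xi'$ be an independent copy of $\Xi$, and put $\Xi(\theta)=\Xi\sin\theta+\Xi'\cos\theta$. For each $\theta$, the pair $(\Xi(\theta),d\Xi(\theta)/d\theta)$ has the law of $(\Xi,\Xi')$. Write $\Phi(\Xi)-\Phi(\Xi')$ as the integral of $d\Phi(\Xi(\theta))/d\theta$ over $[0,\pi/2]$. The inequalities of Jensen and Minkowski, with the symmetry of $M$, yield

$$\big\|\,\|\Phi(\Xi)-E\Phi(\Xi)\|_2\big\|_{L^q}\le\frac{\pi}{N}\,\big\|\,\|M\circ(\Xi'\Xi^\top)\|_2\big\|_{L^q}.\tag{A.2}$$

Condition on $\Xi$, which fixes $M$. By (F3), we may replace $\Xi'$ by a matrix with independent $N(0,1)$ entries. The rows of $M\circ(\Xi'\Xi^\top)$ then become independent. Row $i$ is supported on $J_i=\{j:M_{ij}=1\}$ and has covariance $\Xi_{J_i}\Xi_{J_i}^\top$, where $\Xi_J$ consists of the rows indexed by $J$.

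A second use of (F3) replaces this matrix by $(\max_i\|\Xi_{J_i}\|_2)\,M\circ G$. By (F4), the conditional $L^q$ norm is at most

$$C\max_i\|\Xi_{J_i}\|_2\,\sqrt{\Delta+\log p}.$$

Put $\zeta=\max_{J\ne\emptyset}\big(\|\Xi_J\|_2-\sqrt N-3\sqrt{|J|\log p}\big)_+$. By (F2) and a union bound,

$$\Pr(\zeta>y)\le\sum_{k\ge1}p^kp^{-2k}e^{-y^2/2}\le e^{-y^2/2}.$$

Hence $\|\zeta\|_{L^{2q}}\le C\sqrt{\log p}$. By the Cauchy–Schwarz inequality, (A.2) is at most

$$\frac CN\Big\|\big(\sqrt N+3\sqrt{\Delta\log p}+\zeta\big)\sqrt{\Delta+\log p}\Big\|_{L^q}\le C\Big(\sqrt{\frac dN}+\frac{d\sqrt{\log p}}N\Big).$$

The theorem follows from (F1). ∎

### A.2 Proof of Theorem 3.2

Here "with high probability" means with probability tending to one, uniformly over the model. Let $\Xi^L$ contain the last $n_2$ overnight increments of $u$, and put $S^0=\Xi^L\Xi^{L\top}/n_2$.

**Lemma A.1.** *Under the conditions of Theorem 3.2, with high probability,*

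$$\|\widetilde\Gamma^H-\Gamma^H\|_{\max}\le b,\qquad\|\widetilde\Gamma^L-S^0\|_{\max}\le C\log p/n.$$

**Proof.** *Step 1: the return matrices.* Each of the four return matrices in Section 3.2 has the form $Z=UF+\Xi$. The $N$ columns of $\Xi$ are i.i.d. $N(0,\Gamma)$ and independent of $F$.

For the two overnight matrices, $N\asymp n$ and $\Gamma=\Gamma^L$. For $Z^{(j)}$, we have $N\asymp n\sqrt m$, and summation by parts gives

$$\Gamma=\Gamma^H+4m\sin^2\{\pi j/(2w)\}\operatorname{diag}(\eta_1,\dots,\eta_p).\tag{A.3}$$

In every case, $\|\Gamma\|_2\le C$ and the absolute row sums of $\Gamma$ are at most $C\pi_H$.

Column $l$ of $F$ is $\int g_l(t)\{\mu_tdt+df(t)\}$. The functions $g_l$ are deterministic and supported on successive disjoint intervals of length at most one, and $\int g_l^2\in\{\tau,1-\tau\}$. By Assumption 2.1(b) and the Burkholder–Davis–Gundy inequality, these columns have bounded fourth moments. Their conditional second-moment matrices are $\succeq cI_r$. Chebyshev's inequality for martingale differences then gives $FF^\top\succeq cNI_r$ with high probability.

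*Step 2: the portfolios.* For the first $n_1$ nights, $\|(I-\widehat V\widehat V^\top)Z\|_2\le\|\Xi\|_2$, because $UF$ has rank at most $r$. Therefore, with high probability,

$$\|(I-\widehat V\widehat V^\top)UF\|_2\le2\|\Xi\|_2\le C(\sqrt p+\sqrt n).$$

Step 1 gives $\|(I-\widehat V\widehat V^\top)U\|_2=o(\sqrt p)$. Thus $\|\sqrt p\,\widehat V-UO\|_F=o(\sqrt p)$ for some orthogonal matrix $O$. Clipping does not increase this distance, since $\|UO\|_{\max}\le\kappa\sqrt r$. It follows that $Q=\widehat U^\top U/p$ satisfies $\|Q^{-1}\|_2\le2$ with high probability.

*Step 3: the regression.* For each of the other three matrices, $\Xi$ is independent of $(F,\widehat U)$. Condition on $(F,\widehat U)$ in the events of Steps 1 and 2.

Put $G=Q^{-1}\widehat U^\top\Xi/p$. Its columns are i.i.d. Gaussian with covariance $\preceq CI_r/p$. Since $\widehat U^\top Z=pQ(F+G)$ and $Z=U(F+G)+(\Xi-UG)$,

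$$N\mathcal S(Z)=(\Xi-UG)(I-P)(\Xi-UG)^\top.\tag{A.4}$$

Let $\varepsilon=\pi_H/p+\log p/N$ and $V=(FF^\top)^{-1/2}F$, which has orthonormal rows. Note that $|E(G\Xi_i^\top)|\le CN\pi_H/p$ and $\sqrt{N\log p/p}\le N\varepsilon$. By (F2) and (F5), with high probability and for all $i$,

$$\|G\|_2^2\le CN/p,\qquad|G\Xi_i^\top|\le CN\varepsilon,\qquad|\Xi_i|^2\le CN,\qquad|V\Xi_i^\top|^2\le C\log p.$$

The first two bounds show that $(\Xi-UG)(\Xi-UG)^\top-\Xi\Xi^\top$ has max norm at most $CN\varepsilon$.

Next, $P$ projects onto the row space of $V+(FF^\top)^{-1/2}G$. The second summand has norm at most $C/\sqrt p\le1/2$, so the sum has smallest singular value at least $1/2$. Hence

$$|(\Xi_i-U_iG)P|\le2|V\Xi_i^\top|+Cp^{-1/2}|\Xi_i|+C\|G\|_2\le C\sqrt{N\varepsilon}.$$

By (A.4), $\|\mathcal S(Z)-\Xi\Xi^\top/N\|_{\max}\le C\varepsilon$.

With Assumption 3.1(b), this proves the second claim. For the first, apply (F5) to $\Xi\Xi^\top/N$ and use Assumption 3.1(b) again. The noise terms in (A.3) for $j=2$ and $j=1$ have ratio $\varrho$, so they cancel in $\widetilde\Gamma^H$. ∎

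**Proof of Theorem 3.2.** The ranks $R_{ij}$ are independent of $\Xi^L$, and we condition on them in Steps 1 and 2. Every threshold is at most $C\sqrt{\log p/n}$. Thus (F6) and Assumption 3.1(a) give

$$B(D)\le C\pi_L(\log p/n)^{(1-\delta)/2}\le C/\log p\qquad(D\ge1).\tag{A.5}$$

*Step 1: the number of surviving entries.* Fix $D\in\mathcal D$ and write $\lambda=\lambda(D)$. Put $\Delta'=\max_i\#\{j:|S^0_{ij}|\ge\lambda_{ij}/2\}$. We show that

$$\|\Delta'\|_{L^q}+\log p\le d_D:=C\{D+\log p+\sqrt n\,B(D)\}.\tag{A.6}$$

Fix $i$ and apply (A.1) to $S^0$. The event $z_i>2$ has probability at most $e^{-n_2/8}$. Since $n\ge\log^3p$, it contributes at most $pe^{-n_2/(8q)}\le1$ to the $L^q$ norm of the count in row $i$.

Now condition on $\Xi^L_i$ with $z_i\le2$. Then $(\xi_{ij})_j$ has covariance $\preceq\sigma^2I$, where $\sigma^2=2\kappa^2/n_2$. At most $D+1$ indices have $R_{ij}\le D$. Any other counted index satisfies

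$$|\Gamma^L_{ij}|\ge\lambda_{ij}/8\quad\text{or}\quad|\xi_{ij}|\ge\lambda_{ij}/4,$$

and has $\lambda_{ij}/8\ge n_2^{-1/2}$. There are at most $\sqrt{n_2}\,B(D)$ indices of the first kind. There are at most $n_2h_i^2$ of the second, where

$$h_i^2=\sum_{j:R_{ij}>D}(|\xi_{ij}|-\lambda_{ij}/8)_+^2.$$

A centered Gaussian variable $\xi$ with variance at most $\sigma^2$ satisfies $E(|\xi|-a)_+^2\le\sigma^2e^{-a^2/(2\sigma^2)}$. Since $R_{ij}\ge\mathrm{rk}_i(j)$,

$$n_2Eh_i^2\le2\kappa^2\sum_{j:R_{ij}>D}(D/R_{ij})^4\le2\kappa^2\sum_{l\ge1}\{1\wedge(D/l)^4\}\le CD.$$

The function $h_i$ is 1-Lipschitz in $(\xi_{ij})_j$. By (F2), $\|n_2h_i^2\|_{L^q}\le C(D+\log p)$. Taking the maximum over $i$ with (F1) proves (A.6).

*Step 2: fixed $D$.* By (A.5), $D\le n/\log^2p$ and $n\ge\log^3p$, we have $d_D\le Cn/\log^2p$. Therefore

$$d_D\log p/n\le C\sqrt{d_D/n}\le C\{B(D)+v(D)\}.\tag{A.7}$$

By Theorem 3.1 and (F1), with probability at least $1-2p^{-2}$,

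$$\|T_\lambda(S^0)-\Gamma^L\|_2\le C\{B(D)+v(D)\},\qquad\Delta'\le e\,d_D.$$

Assumption 3.1(b) gives $|\mathcal D|\le p$, so these bounds hold for all $D\in\mathcal D$ with high probability.

Intersect this event with that of Lemma A.1. Since $\log p/n=o(n^{-1/2})$, the distance $\|\widetilde\Gamma^L-S^0\|_{\max}$ is below half of every positive threshold. Consequently,

$$|T_\lambda(\widetilde\Gamma^L)_{ij}-T_\lambda(S^0)_{ij}|\le C\frac{\log p}n\,\mathbf 1\{|S^0_{ij}|\ge\lambda_{ij}/2\}.$$

By (F6) and (A.7), there is a constant $C_0$, depending only on $\kappa,r,\tau$, such that

$$\|\widehat\Gamma^L_D-\Gamma^L\|_2\le C_0\{B(D)+v(D)\}\qquad\text{for all }D\in\mathcal D.\tag{A.8}$$

*Step 3: selection of $D$.* Take $C_L\ge2C_0$. Because $B$ is nonincreasing and $v$ is increasing, (A.8) gives $\mathrm{Cr}(D)\le2C_0B(D)+C_Lv(D)$. The definition of the criterion also gives

$$\|\widehat\Gamma^L_{\widehat D}-\widehat\Gamma^L_D\|_2\le\mathrm{Cr}(\widehat D)+\mathrm{Cr}(D)\le2\,\mathrm{Cr}(D).$$

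This proves (3.2) with the infimum restricted to $\mathcal D$. Any $D\le\max\mathcal D$ can be rounded up to a point of $\mathcal D$ at the cost of a factor $\sqrt2$. For $D>\max\mathcal D$, (A.5) gives $v(D)\ge c/\log p\ge cB(\max\mathcal D)$. Hence (3.2) holds as stated.

*Step 4: the rate.* Put $\mathcal L=\mathcal L_1+\mathcal L_2$ and $t=\sqrt{\mathcal L/n}$, and choose

$$D=1\vee(4n\pi_L^2t^{2-2\delta}).$$

Then $v(D)\le C(\pi_Lt^{1-\delta}+\sqrt{\log p/n})$. We claim that

$$|\Gamma^L_{ij}|\wedge\lambda_{ij}(D)\le Ct\qquad(i\ne j).\tag{A.9}$$

This is immediate if $\mathcal L\ge(\log p)/2$. Otherwise $K^2<\sqrt m$ and $\Lambda<p$. In that case $\mathcal L_1\ge K^2\log p/(2\sqrt m)$, so $Kb\le Ct$. It suffices to treat entries with $|\Gamma^L_{ij}|>t\vee4Kb$.

Such an entry has $|\Gamma^H_{ij}|>(t/K)\vee4b$. By Lemma A.1, every entry ranked ahead of it in row $i$ or row $j$ has true intraday magnitude at least $|\Gamma^H_{ij}|-2b\ge t/(2K)$. The sparsity of $\Gamma^H$ gives $R_{ij}\le2\pi_H(K/t)^\delta$, and hence

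$$\frac{R_{ij}}D\le\frac{\pi_HK^\delta}{2\pi_L^2\,n\,t^{2-\delta}}=\frac12\Big(\frac\Lambda{\mathcal L}\Big)^{1-\delta/2}.$$

If $\Lambda\le1$, then $\mathcal L\ge\Lambda/2$, so $R_{ij}\le D$ and $\lambda_{ij}(D)=0$. If $\Lambda>1$, then $\mathcal L\ge1/2$, so $R_{ij}/D\le\Lambda$ and $\lambda_{ij}(D)\le C\sqrt{\log(e\Lambda)/n}\le Ct$. This proves (A.9), and (F6) gives $B(D)\le C\pi_Lt^{1-\delta}$.

Finally, Lemma A.1 implies $|\widehat\Gamma^H_{ij}-\Gamma^H_{ij}|\le|\Gamma^H_{ij}|\wedge2b$. Thus $\|\widehat\Gamma^H-\Gamma^H\|_2\le2b+\pi_H(2b)^{1-\delta}$. Combining this with (3.2) proves (3.3). ∎

### A.3 Proof of Theorem 4.1

We first record two tools. Let $P_0,P_1,P_2$ be centered Gaussian laws with covariances $V_0,V_1,V_2$. Direct integration gives

$$\int\frac{dP_1\,dP_2}{dP_0}=\det\big\{I-V_0^{-1}(V_1-V_0)V_0^{-1}(V_2-V_0)\big\}^{-1/2},\tag{A.10}$$

provided that $V_1^{-1}+V_2^{-1}-V_0^{-1}\succ0$. This condition holds whenever all eigenvalues lie in $[3/4,5/4]$. A $\chi^2$ divergence of at most one implies a total variation distance of at most $1/2$.

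**(F7)** (Assouad's argument.) Let $x$ be a vector of independent fair bits. Suppose that, for each $i$, the laws of the data given $x_i=0$ and given $x_i=1$ are within $1/2$ in total variation. Then any estimator, possibly randomized, gets an expected fraction at least $1/4$ of the bits wrong. With probability at least $1/8$, it therefore gets a fraction at least $1/8$ wrong.

For an $h\times h$ matrix $A$ with $2h\le p$, let $E_A$ be $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, padded with zeros to size $p\times p$. Let $\mathcal A(h,k)$ be the set of zero-one matrices with row sums in $\{0,k\}$ and column sums at most $2k$.

The next lemma uses the prior of Cai and Zhou (2012). The calculation allows unequal signal strengths and covers the whole range $k\le h/2$, including $k^2>h$.

**Lemma A.2.** *Let $1\le k\le h/2$. Suppose we observe independent vectors with laws $N(0,I+a_lE_A)$, where $0\le a_l\le1/(8k)$ and*

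$$0<s:=\sum_la_l^2\le\tfrac1{16}\log(1+h/k^2).$$

*Then every estimator $\check E$ satisfies $\max_{A\in\mathcal A(h,k)}\Pr(\|\check E-E_A\|_2\ge k/6)\ge1/8$.*

**Proof.** Draw $(J_1,\dots,J_h)$ uniformly from the tuples of $k$-subsets of $\{1,\dots,h\}$ that use each element at most $2k$ times. Independently draw fair bits $x_i$, and let row $i$ of $A$ be $x_i$ times the indicator of $J_i$. All covariance matrices have eigenvalues in $[3/4,5/4]$.

Fix $i$ and condition on all $(x_{i'},J_{i'})$ with $i'\ne i$. Fewer than $h/2$ elements have been used $2k$ times. Thus $J_i$ is a uniform $k$-subset of a set $\mathcal J$ with $|\mathcal J|\ge h/2$.

Let $P_0$ be the law of the data when $x_i=0$, and $P_J$ the law when $x_i=1$ and $J_i=J$. Let $\mathbf 1_J\in\mathbb R^p$ indicate the coordinates $h+J$. Let $\Omega_l$ be the inverse covariance of observation $l$ under $P_0$, and let $\bar\Omega_l$ be its entrywise absolute value. By the Neumann series, the row sums of $\bar\Omega_l$ are at most $2$.

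Under $P_0$, coordinate $i$ is independent of the others and has variance one. Passing to $P_J$ adds $a_l(e_i\mathbf 1_J^\top+\mathbf 1_Je_i^\top)$ to the covariance. The matrix product in (A.10) then has the eigenvalue $a_l^2\mathbf 1_J^\top\Omega_l\mathbf 1_{J'}$ twice, and all its other eigenvalues are zero. This eigenvalue has modulus at most $2ka_l^2\le1/2$. Hence

$$\int\frac{dP_J\,dP_{J'}}{dP_0}=\prod_l\big(1-a_l^2\mathbf 1_J^\top\Omega_l\mathbf 1_{J'}\big)^{-1}\le\exp\Big(4s\sum_{j\in J'}y_j\Big),$$

where $y_j=(2s)^{-1}\sum_la_l^2(\bar\Omega_l\mathbf 1_J)_{h+j}$. These weights satisfy $0\le y_j\le1$ and $\sum_jy_j\le k$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). The average of the last bound over $J'$ is therefore at most

$$\Big(\frac1{|\mathcal J|}\sum_{j\in\mathcal J}e^{4sy_j}\Big)^k\le\exp\Big\{\frac{2k^2}h(e^{4s}-1)\Big\}\le e^{1/2}.$$

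The last step uses $(1+z)^{1/4}-1\le z/4$. The mixture of the $P_J$ thus has $\chi^2$ divergence at most one from $P_0$. After averaging over the conditioning variables, (F7) applies.

Let $z$ be the unit vector that equals $h^{-1/2}$ on coordinates $h+1,\dots,2h$. Then $(E_Az)_i=kx_i/\sqrt h$ for $i\le h$. Put $\check x_i=\mathbf 1\{(\check Ez)_i>k/(2\sqrt h)\}$. We have

$$\|\check E-E_A\|_2^2\ge\frac{k^2}{4h}\#\{i:\check x_i\ne x_i\}.$$

By (F7), the right side is at least $k^2/32$ with probability at least $1/8$. ∎

**Proof of Theorem 4.1.** *Reduction.* Give the estimator the loadings, drift and factor process, and subtract the factor component from all returns. The factor process is independent of what remains, and its law does not involve $(\Gamma^H,\Gamma^L)$. It therefore acts only as a randomization.

The nights yield $n$ independent $N(0,\Gamma^L)$ vectors. The $m$ intraday increments of one day have covariance $m^{-1}I_m\otimes\Gamma^H+\Upsilon\otimes I_p$, where $\Upsilon$ is the Laplacian of a path on $m$ vertices. Diagonalizing $\Upsilon$, in the spirit of Gloter and Jacod (2001) and Tao et al. (2013), gives independent vectors with laws

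$$N(0,\Gamma^H+\omega_jI),\qquad\omega_j=4m\sin^2\{\pi j/(2m)\}\ge4j^2/m,\qquad0\le j<m.$$

Note that $\sum_j(1+\omega_j)^{-2}\le2\sqrt m$. If $\Gamma^H=I+a_HE_A$ and $\Gamma^L=I+a_LE_A$, rescaling gives the experiment of Lemma A.2 with

$$s\le na_L^2+2n\sqrt m\,a_H^2.\tag{A.11}$$

*The diagonal.* Take $\Gamma^H=I$ and $a=\frac12\sqrt{\log p/n}$. Compare $\Gamma^L=I$ with the uniform mixture of $\Gamma^L=I+ae_ie_i^\top$ over $i\le p$. By (A.10), the $\chi^2$ divergence is

$$p^{-1}\{(1-a^2)^{-n/2}-1\}\le p^{-1}e^{na^2}\le1.$$

Every test therefore has error probabilities summing to at least $1/2$. Applying this to the test $\|\check\Gamma-2I\|_{\max}\ge a/2$ proves (4.2). It also gives the last term of $\psi$.

*Three off-diagonal families.* Put $c_0=\sqrt{1-\alpha}/32$. Let $A$ range over $\mathcal A(h,k)$, with $k=\lfloor\pi_*a^{-\delta}/2\rfloor$ and the following choices. Here $\mathbf J$ is the $h\times h$ matrix of ones.

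| Family | $\Gamma^H$ | $\Gamma^L$ | $a^2/c_0^2$ | $\pi_*$ | $h$ |
|---|---|---|---|---|---|
| 1 | $I+aE_A$ | $I$ | $\log p/(n\sqrt m)$ | $\pi_H$ | $\lfloor p/2\rfloor$ |
| 2 | $I+(a/K)E_A$ | $I+aE_A$ | $\mathcal L_1/n$ | $\pi_L$ | $\lfloor p/2\rfloor$ |
| 3 | $I+(a/K)E_{\mathbf J}$ | $I+aE_A$ | $\mathcal L_2/n$ | $\pi_L$ | $\lfloor\min\{\pi_H(K/a)^\delta,\ p/2\}\rfloor$ |

Family 3 is used only when $\mathcal L_2>2\mathcal L_1$, which forces $K<\infty$. In that family, the intraday data carry no information about $A$.

In every family, $c_0(n\sqrt m)^{-1/2}\le a\le\sqrt{\log p/n}$. Assumption 3.1(a) and (c) give

$$k\ge1\vee(\pi_*a^{-\delta}/4),\qquad ka\le1/\log p,\qquad k^2\le c_0^{-2}p^\alpha.$$

Also, $2k\le h$ for large $p$. In Family 3 this uses $2k\le\pi_La^{-\delta}\le\pi_H(K/a)^\delta$.

The sparsity constraints hold because $2ka^\delta\le\pi_*$ and, in Family 3, $h(a/K)^\delta\le\pi_H$. The eigenvalue constraints hold because $ka\le1/\log p$ and, in Family 3, $ha/K\le\pi_Ha^{1-\delta}\le1/\log p$. The ratio constraint holds by construction. All these pairs therefore lie in $\mathcal G$ for large $p$.

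It remains to check the condition on $s$ in Lemma A.2. In Families 1 and 2, (A.11) gives $s\le2c_0^2\log p$. In Family 3, $s=c_0^2\mathcal L_2\le2c_0^2\log p$. If $h=\lfloor p/2\rfloor$, then $\log(1+h/k^2)\ge(1-\alpha)(\log p)/2$ for large $p$, and the condition holds.

Otherwise we are in Family 3 with $h\ge\pi_H(K/a)^\delta/2$. Since $\mathcal L_2\le e^{\mathcal L_2}-1\le\Lambda$,

$$\frac h{k^2}\ge\frac{\pi_HK^\delta a^\delta}{\pi_L^2}\ge c_0\Lambda^{1-\delta/2}\mathcal L_2^{\delta/2}\ge c_0\sqrt{\mathcal L_2(e^{\mathcal L_2}-1)}\ge c_0(e^{\mathcal L_2/2}-1).$$

The last step follows from the Cauchy–Schwarz inequality for $\int_0^{\mathcal L_2}e^{x/2}dx$. By concavity of the logarithm,

$$\log(1+h/k^2)\ge c_0\mathcal L_2/2\ge16c_0^2\mathcal L_2=16s.$$

In each family, $\Gamma^s$ is a known matrix plus $a'E_A$, for a known $a'\ge a$. Lemma A.2 gives an error of at least $ak/6\ge\pi_*a^{1-\delta}/24$ with probability at least $1/8$. Family 1 yields the first term of $\psi$, and Families 2 and 3 together yield the second. Choosing the construction that corresponds to the largest term proves (4.1). ∎

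### A.4 Proof of Theorem 4.2

Use the same reduction. Put $a=n^{-1/2}/4$ and $k=\lfloor\pi_La^{-\delta}\rfloor$, so that $k=o(p)$ and $ka\le1/4$ for large $p$. Form $\lfloor p/(k+1)\rfloor$ disjoint cliques of size $k+1$. Together they have at least $pk/4$ edges.

Give $\Gamma^H$ and $\Gamma^L$ unit diagonals. On each edge set $\Gamma^H_{ij}=a$ and $\Gamma^L_{ij}=ax_{ij}$, where the $x_{ij}$ are independent fair bits. Set all other entries to zero. These pairs lie in $\mathcal G$ for every $K\ge1$. Write $\Gamma^s_x$ for their sum. By (A.10), changing one bit gives

$$1+\chi^2\le(1-16a^2/9)^{-n}\le e^{1/4},$$

so (F7) applies.

Let $\Pi=I-UU^\top/p$. Since $\Pi\Gamma^*\Pi=\Pi\Gamma^s_x\Pi$ has norm at most $3$, every matrix $M$ satisfies

$$\|\Pi M\Pi\|_F\le3\sqrt p\,\|M\|_{\Gamma^*}.$$

If $M$ is symmetric with at most $k$ nonzero entries per column, then $\|(I-\Pi)M\|_F^2\le(r\kappa^2k/p)\|M\|_F^2$. For such $M$ and large $p$, it follows that $\|\Pi M\Pi\|_F\ge\|M\|_F/2$.

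Let $\check x$ minimize $\|\Pi(\check\Gamma-\Gamma^s_{x'})\Pi\|_F$ over $x'$. The triangle inequality and the two preceding bounds give

$$\|\check\Gamma-\Gamma^*\|_{\Gamma^*}\ge\frac{\|\Gamma^s_{\check x}-\Gamma^s_x\|_F}{12\sqrt p}.$$

By (F7), with probability at least $1/8$ the right side is at least $a\sqrt k/48\ge c\,\pi_L^{1/2}n^{-1/2+\delta/4}$. ∎

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Banerjee, T., Mukherjee, G. and Sun, W. (2020). Adaptive sparse estimation with side information. *Journal of the American Statistical Association* 115, 2053–2067.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36, 2577–2604.

Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Annals of Statistics* 38, 2118–2144.

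Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40, 2389–2420.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference* 1, 2–20.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45, 923–958.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *Journal of Machine Learning Research* 17(141), 1–41.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association* 117, 909–924.

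Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B* 75, 603–680.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics* 39, 1608–1632.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Kim, D., Oh, M., Song, X. and Wang, Y. (2022). Factor overnight GARCH-Itô models. arXiv:2204.06906.

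Kim, D., Shin, M. and Wang, Y. (2021). Overnight GARCH-Itô volatility models. arXiv:2102.13467.

Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probability Theory and Related Fields* 153, 405–419.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74, 967–1012.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics* 39, 772–802.

Sun, H.-X., Chen, S. X. and Qiu, Y. (2026). Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989.

Tao, M., Wang, Y. and Zhou, H. H. (2013). Optimal sparse volatility matrix estimation for high-dimensional Itô processes with measurement errors. *Annals of Statistics* 41, 1816–1864.
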